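\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\first}{first}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\cthiele}{\textsc{\#$w$-Thiele}\xspace}
\newcommand{\csat}{\textsc{\#3-SAT}\xspace}
\newcommand{\cclique}{\textsc{\#Multicolored Clique}\xspace}
\newcommand{\ellcov}{\textsc{$\ell$-Coverage}\xspace}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Lower Bounds for Counting Ties in Structured Elections\\ under Thiele Voting Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

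\begin{document}
\maketitle

\begin{abstract}
Lassota and Sornat compute Thiele rules on the Voter Interval (VI) domain by dynamic programming in time $O^*(\Delta_V^{\Delta_C})$, where $\Delta_V$ bounds the size of a ballot and $\Delta_C$ the number of supporters of a candidate.
They suggest applying their methods to ties.
One winning committee can now be found in polynomial time, but we show that for counting the winning committees their running time is conditionally optimal, including the leading constant of the exponent.
For Proportional Approval Voting (PAV), and every other rule with strictly decreasing weights, the winners of a VI election can be counted in time $O^*(\Delta_V^{(1-\varepsilon)\Delta_C})$ for some $\varepsilon>0$ if and only if \csat can be solved in time $O^*(2^{(1-\delta)\pw})$ for some $\delta>0$, given a path decomposition of width $\pw$.
For these rules the problem is also \#P-complete, and \#W[1]-hard parameterized by $\Delta_C$.
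We then classify all Thiele rules: unless $\mathrm{FPT}=\#\mathrm{W}[1]$, winners on VI can be counted in polynomial time exactly when the weight sequence is eventually constant.
Weights are assumed throughout to be nonnegative, non-increasing and efficiently computable.
The lower bounds also apply to the exact probability that a candidate is elected under uniform tie-breaking.
\end{abstract}

\section{Introduction}

A Thiele rule elects the committees that maximize total voter satisfaction, where a voter gains $w_j$ from her $j$-th approved committee member.
The family includes Proportional Approval Voting (PAV), with $w_j=1/j$, and Chamberlin--Courant (CC), with $w=(1,0,0,\dots)$.
Both are NP-hard to compute~\cite{AGG15,SFL16}, which has led to the study of structured elections.
In the \emph{Voter Interval (VI)} domain, the voters lie on a line and the supporters of each candidate form a segment of it.

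Lassota and Sornat~\cite{LS26} solve every Thiele rule on VI by a dynamic program running in time $O^*(\Delta_V^{\Delta_C})$.
Here $\Delta_V$ is the largest size of a ballot and $\Delta_C$ is the largest number of supporters of a candidate.
For finding a single winner, this algorithm has been overtaken by two polynomial-time algorithms based on linear programming~\cite{MS26,ALSV26}.

A Thiele rule, however, returns all optimal committees, and Lassota and Sornat close by proposing their methods as a tool for studying ties.
Here dynamic programming has an advantage: with routine changes, it \emph{counts} the winners within the same time bound.
It thereby also gives each candidate's chance of being elected when ties are broken by a uniform lottery.
We determine how far the bound can be improved for this task.
The exponent can be reduced by a constant factor if and only if the same is true of the textbook dynamic program for \csat on path decompositions.

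\paragraph{Structural Results.}
We show that the tied committees of a VI election can encode all runs of a simple process, in which tokens move between boxes arranged in a row (Theorem~\ref{thm:realize}).
The order of the voters plays the role of time.
Candidates with identical supporters give each run a multiplicity, which is a product of binomial coefficients.
The constraints of the process are convex, as one expects when a winner is easy to find.
Modulo a prime, however, binomial coefficients vanish and cancel, and this lets the process compute.
The encoding is economical: $L$ boxes need only $L+5$ supporters per candidate.

\paragraph{Complexity Results.}
Our main result is an unconditional equivalence (Theorem~\ref{thm:tight}).
For every fixed rule with strictly decreasing weights, the winners on VI can be counted in time $O^*(\Delta_V^{(1-\varepsilon)\Delta_C})$ for some $\varepsilon>0$ if and only if \csat can be solved in time $O^*(2^{(1-\delta)\pw})$ for some $\delta>0$.
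In particular, such an algorithm would refute the Primal Pathwidth SETH of Lampis~\cite{Lam25}.
For the same rules, counting is \#P-complete, and it is \#W[1]-hard parameterized by $\Delta_C$ (Corollary~\ref{cor:w1}).
Thus the XP bound in $\Delta_C$ from~\cite{LS26} cannot be turned into an FPT bound for counting unless $\mathrm{FPT}=\#\mathrm{W}[1]$.

Our second result covers all Thiele rules (Theorem~\ref{thm:dichotomy}).
Assuming $\mathrm{FPT}\ne\#\mathrm{W}[1]$, counting on VI takes polynomial time if and only if $w$ is eventually constant.
Hence any sequence that drops infinitely often is hard, however rarely it drops.
All our lower bounds concern exact computation.

\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} fixes notation and states the known results we use.
Section~\ref{sec:structure} turns token systems into elections.
Section~\ref{sec:tight} gives the counting algorithm and the matching lower bound.
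Section~\ref{sec:dichotomy} proves the classification.

\subsection{Related Work}

Dynamic programs for Thiele rules on VI go back to Elkind and Lackner~\cite{EL15}, who treated bounded $\Delta_V$, bounded $\Delta_C$, and rules with finitely many nonzero weights.
Our counting algorithm adapts their method and that of~\cite{LS26}; our contribution is the lower bounds.
The polynomial-time algorithms of Manurangsi and Sornat~\cite{MS26} and of Avramidis, Lassota, Schmidt-Kraepelin and Vetta~\cite{ALSV26} build on a linear program of Peters~\cite{Pet18}.
The prices in our proofs are dual solutions of that program.

\paragraph{Counting Committees.}
The closest earlier lower bounds are due to Janeczko and Faliszewski~\cite{JF23}.
On unrestricted profiles, they prove that counting winners is \#P-hard, and \#W[1]-hard in the committee size, for every non-constant Thiele sequence.
Their reduction encodes independent sets directly, so even finding a winner is hard in their elections.
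Such a reduction cannot work on VI unless $\mathrm{P}=\mathrm{NP}$.
Sch\"unke~\cite{Sch26} considers a different counting problem on VI and conjectures that Pareto optimal committees can be counted in polynomial time.

\paragraph{Optimality of Dynamic Programming.}
Curticapean and Marx~\cite{CM16} prove tight conditional bounds for counting perfect matchings on graphs of small width, another setting where one solution is easy to find.
Lampis~\cite{Lam25} shows that improving any one of many dynamic programs is equivalent to improving the one for SAT, and our main theorem follows that pattern.
We borrow three further ideas: simulating negative weights by modular arithmetic~\cite{Val79}, packing Boolean variables into a constant number of large groups~\cite{PW10}, and routing by signed swaps, as in fermionic computation~\cite{BK02}.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{LS26}.
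An election $E=(C,V,A,k)$ has $m$ candidates, $n$ voters, ballots $A_v\subseteq C$, and a committee size $k$.
The supporters of $c$ are $V_c=\{v: c\in A_v\}$.
We put $\Delta_C=\max_c|V_c|$ and $\Delta_V=\max_v|A_v|$, and assume both are positive.

A \emph{Thiele sequence} is a sequence of rationals $1=w_1\ge w_2\ge\dots\ge 0$ in which $w_j$ is computable in time polynomial in $j$.
Let $f(t)=w_1+\dots+w_t$.
A committee $W\subseteq C$ of size $k$ is \emph{winning} if it maximizes
\[
 \score_w(W)=\sum_{v\in V} f(|A_v\cap W|)
\]
among committees of size $k$.
For a fixed $w$, the problem \cthiele asks for the number of winning committees.
The rule \ellcov has $w_j=1$ for $j\le\ell$ and $w_j=0$ afterwards.

\begin{definition}[Voter Interval]
An election is VI if its voters can be ordered so that every set $V_c$ is an interval.
We call this order the \emph{axis}.
\end{definition}

An axis can be found in polynomial time~\cite{EL15}.
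We use the following result.

\begin{theorem}[{Avramidis et al.~\cite[Theorem~2]{ALSV26}}]\label{thm:lp}
For a VI election and a Thiele sequence $w$, consider maximizing $\sum_v\sum_{j=1}^k w_jx_{v,j}$ subject to
\[
 \sum_{c}y_c=k,\qquad \sum_{j=1}^k x_{v,j}=\sum_{c\in A_v}y_c\quad(v\in V),\qquad 0\le x_{v,j},\,y_c\le 1 .
\]
This linear program has an integral optimal solution, which can be found in polynomial time.
In particular, its value is the score of a winning committee.
\end{theorem}

We write $[t]=\{1,\dots,t\}$, take logarithms to base two, and let $O^*$ hide factors polynomial in the input size.
Hardness is with respect to Turing reductions.
In \cclique we are given a graph whose vertices are split into nonempty classes $U_1,\dots,U_\kappa$, and we count the cliques with one vertex in each class.
This problem is \#P-hard, and \#W[1]-hard parameterized by $\kappa$, by the standard reduction from counting $\kappa$-cliques~\cite{FG04}.

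In \csat we count the satisfying assignments of a CNF formula with at most three literals per clause.
A \emph{path decomposition} of the formula is a sequence of sets of variables, called bags, such that each variable lies in a nonempty interval of bags and the variables of each clause share a bag.
Its width $\pw$ is the largest bag size minus one.
The decomposition is always part of the input.
Dynamic programming solves \csat in time $O^*(2^{\pw})$.
The Primal Pathwidth SETH~\cite{Lam25} asserts that even satisfiability cannot be decided in time $O^*(2^{(1-\delta)\pw})$ for any $\delta>0$.

Finally, Lucas's theorem (see~\cite{Fin47}) states that $\binom{a}{b}\equiv\prod_j\binom{a_j}{b_j}\pmod p$ for a prime $p$, where $a_j$ and $b_j$ are the base-$p$ digits of $a$ and $b$.
We also use $\binom{p-1}{b}\equiv(-1)^b\pmod p$ for $0\le b<p$.

\section{Structure of Tied Committees}\label{sec:structure}

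Consider $L\ge2$ boxes in a row, holding $q\ge1$ identical tokens.
A \emph{configuration} is a vector $x\in\mathbb{Z}_{\ge0}^L$ with sum $q$.
For $i\in[L-1]$, \emph{wall} $i$ separates boxes $i$ and $i+1$.

\begin{definition}[Token system]
A \emph{token system} $S$ consists of a start configuration $x^0$ and $R\ge1$ steps.
Step $r$ gives each wall $i$ a set $\Phi_{r,i}$, which is $\{0\}$ (\emph{closed}), $\{0,1\}$ (\emph{open to the right}) or $\{-1,0\}$ (\emph{open to the left}).
It also gives each box $i$ an integer \emph{capacity} $M_{r,i}\ge x^0_i$, with equality when $r=R$.

A \emph{trajectory} is a sequence of configurations $x^0,x^1,\dots,x^R$ with
\[
 \sum_{j\le i}\bigl(x^{r-1}_j-x^r_j\bigr)\in\Phi_{r,i}\qquad\text{for all } r\in[R],\ i\in[L-1].
\]
Its step $r$ has \emph{weight} $\prod_{i}\binom{M_{r,i}}{x^r_i}$, and its own weight is the product of the weights of its steps.
We denote the total weight of all trajectories by $Z(S)$.
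\end{definition}

In words, in each step at most one token may cross each open wall, in the prescribed direction.
A trajectory of positive weight respects the capacities, so it ends in $x^0$.
The \emph{resting} trajectory, in which nothing moves, always has positive weight.
We call $S$ \emph{sparse} if each step opens at most one wall, and any two steps that open a wall have at least two steps between them.

\begin{theorem}\label{thm:realize}
Let $S$ be a token system with capacities at most $M$.
In each of the following cases, one can construct a VI election with exactly $Z(S)$ winning committees under the $w$-Thiele rule.
\begin{enumerate}
\item[(a)] The sequence $w$ is strictly decreasing, and no wall other than wall $1$ is ever closed.
The construction takes time polynomial in $L,R,M,q$, and gives $\Delta_C\le L+5$ and $\Delta_V\le LM+(L+5)(q+1)$.
\item[(b)] The system is sparse, and we are given $\ell\ge q+1$ with $w_\ell>w_{\ell+1}$.
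The construction takes time polynomial in $L,R,M,\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), let $J=\{1,L\}$ and $\ell=(L+5)(q+1)$.
In case (b), let $J=[L]$.
In both cases $w_\ell>w_{\ell+1}$.
Put $P=L+|J|$ and $H=P+2$.

\smallskip\noindent\textit{Voters and token candidates.}
Create \emph{stations} $(r,i)$ for $0\le r\le R+1$ and $i\in[L]$, in lexicographic order.
Each station has a \emph{lower} voter, followed by an \emph{upper} voter if $i\in J$.
These are the \emph{inner} voters, and we number them $1,\dots,n'$.
Add $H$ \emph{outer} voters at each end, numbered $1-H,\dots,0$ and $n'+1,\dots,n'+H$.

Set $M_{0,i}=x^0_i$.
For $0\le r\le R$ and $i\in[L]$, create $M_{r,i}$ \emph{token candidates} of type $(r,i)$.
Their supporters are the voters of the $L$ consecutive stations beginning with $(r,i)$; see Figure~\ref{fig:band}.
Suppose a committee contains $y^r_i$ candidates of type $(r,i)$, and put $y^{-1}=y^{R+1}=0$.
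Then each voter of station $(r,i)$ approves
\[
 Y_{r,i}=\sum_{j\le i}y^r_j+\sum_{j>i}y^{r-1}_j
\]
of its token candidates.
We call this number the \emph{load} of the station.
Let $\bar Y_{r,i}$ be the load when $y^0=\dots=y^R=x^0$.

\begin{figure}[ht]
\centering
\begin{tabular}{c|ccc|ccc}
station $\backslash$ type & $(0,1)$ & $(0,2)$ & $(0,3)$ & $(1,1)$ & $(1,2)$ & $(1,3)$\\ \hline
$(0,1)$ & \checkmark & & & & & \\
$(0,2)$ & \checkmark & \checkmark & & & & \\
$(0,3)$ & \checkmark & \checkmark & \checkmark & & & \\ \hline
$(1,1)$ & & \checkmark & \checkmark & \checkmark & & \\
$(1,2)$ & & & \checkmark & \checkmark & \checkmark & \\
$(1,3)$ & & & & \checkmark & \checkmark & \checkmark
\end{tabular}
\caption{The first six stations for $L=3$. Stations $(0,3)$ and $(1,3)$ each see one whole configuration. Stations $(1,1)$ and $(1,2)$ measure the flow through walls $1$ and $2$ in step $1$.}
\label{fig:band}
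\end{figure}

Give each station a \emph{target} set, using the convention $\Phi_{r,L}=\{0\}$:
\[
 T_{r,i}=\begin{cases}
 \{q-\varphi:\varphi\in\Phi_{r,i}\} & \text{if } r\in[R],\\
 \{\bar Y_{r,i}\} & \text{if } r\in\{0,R+1\},\ i\in J,\\
 \{\bar Y_{r,i},\bar Y_{r,i}+1\} & \text{if } r\in\{0,R+1\},\ i\notin J.
 \end{cases}
\]
Each target is a single integer or two consecutive integers, and it is the latter whenever $i\notin J$.

All loads lie in their targets if and only if $y^0,\dots,y^R$ is a trajectory.
Indeed, the targets of the stations $(r,L)$ say that each $y^r$ has sum $q$.
The numbers of available candidates then force $y^0=y^R=x^0$, so the targets with $r\in\{0,R+1\}$ are met.
For $r\in[R]$ we have $Y_{r,i}=q-\sum_{j\le i}(y^{r-1}_j-y^r_j)$, so the remaining targets are exactly the conditions on the walls.

\smallskip\noindent\textit{Padding candidates.}
Let $D_v=\min T_{r,i}$ for the lower voter $v$ of station $(r,i)$, and $D_v=\max T_{r,i}$ for its upper voter.
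Let $D_v=0$ for outer voters.
Then $0\le D_v\le q+1$.
We add \emph{padding candidates} such that:
\begin{itemize}
\item each is supported by an interval of at least $H$ voters;
\item each inner voter $v$ approves exactly $\ell-D_v$ of them;
\item each outer voter approves at most $\ell$ of them.
\end{itemize}

In case (a), we have $\ell=(H+1)(q+1)$.
For each $s$ with $1-H\le s\le n'$, add $D_{s+H}$ candidates supported by $[s,s+H-1]$ and $q+1-D_{s+H}$ candidates supported by $[s,s+H]$.
An inner voter $v$ approves $H(q+1)$ of those with $s>v-H$ and $q+1-D_v$ of those with $s=v-H$, as required.
No voter approves more than $\ell$ of them.
The bounds on $\Delta_C$ and $\Delta_V$ follow, since $H+1=L+5$ and each voter approves at most $L$ types of token candidates.

In case (b), let $\bar Y_v$ be the value of $\bar Y$ at the station of $v$, or $0$ if $v$ is outer.
Write $D_v=\bar Y_v+e_v$.
Each opening of a wall gives one \emph{special} voter with $e_v=\pm1$, and all other voters have $e_v=0$.
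By sparsity, at least $2P\ge H$ voters lie between any two special voters.
We realize the three terms of
\[
 \ell-D_v=(\ell-q-1)+(q-\bar Y_v)+(1-e_v)
\]
separately, for all voters.
For the first term, add $\ell-q-1$ candidates approved by everyone.
Along the axis, $\bar Y_v$ rises monotonically from $0$ to $q$ and then falls monotonically to $0$.
So the second term is realized by $q$ prefixes and $q$ suffixes of the axis, each containing $H$ outer voters.
For the third term, take each maximal interval of non-special voters, and extend it by any adjacent special voter with $e_v=-1$.

The committee size $k$ is the number of padding candidates plus $(R+1)q$.

\smallskip\noindent\textit{Correctness.}
Give lower voters the \emph{price} $\pi_v=w_{\ell+1}$ and all other voters the price $\pi_v=w_\ell$.
Let $a_v=\ell$ for inner voters and $a_v=|A_v|\le\ell$ for outer voters.
Since $w$ is non-increasing, every committee $W$ satisfies
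\begin{equation}\label{eq:tangent}
 f(t_v)\le f(a_v)+\pi_v(t_v-a_v),\qquad\text{where } t_v=|A_v\cap W|.
\end{equation}
The equality cases are as follows.
\begin{itemize}
\item For a lower voter, \eqref{eq:tangent} is tight if $t_v\in\{\ell,\ell+1\}$ and strict if $t_v<\ell$. In case (a), it is also strict if $t_v>\ell+1$.
\item For an upper voter, it is tight if $t_v\in\{\ell-1,\ell\}$ and strict if $t_v>\ell$.
\item For an outer voter, it is tight if $t_v=a_v$.
\end{itemize}
Summing \eqref{eq:tangent} gives $\score_w(W)\le K+\sum_{c\in W}\pi(V_c)$, where $\pi(V_c)=\sum_{v\in V_c}\pi_v$ and $K$ does not depend on $W$.

The prices of inner voters have period $P$, and every token candidate has $\pi(V_c)=\lambda$, where $\lambda=Lw_{\ell+1}+|J|w_\ell$.
Every padding candidate has $\pi(V_c)>\lambda$.
To see this, extend the periodic pattern to the outer voters, which does not raise their prices.
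The first $P$ supporters then contribute $\lambda$, and the next two contribute a positive amount.
The latter holds because $w_{\ell+1}>0$ in case (a), and every second price is $w_\ell>0$ in case (b).

Consequently, every committee of size $k$ satisfies
\begin{equation}\label{eq:bound}
 \score_w(W)\le K+(R+1)q\lambda+\sum_{c\text{ padding}}\pi(V_c).
\end{equation}
Equality holds exactly when $W$ contains all padding candidates and \eqref{eq:tangent} is tight for all voters.
If $W$ contains all padding candidates, then the outer voters are tight, and a voter $v$ of station $(r,i)$ has $t_v=\ell+Y_{r,i}-D_v$.
By the list above, all voters of that station are tight exactly when $Y_{r,i}\in T_{r,i}$.

Thus \eqref{eq:bound} is attained precisely by the committees that contain all padding candidates and whose token candidates describe a trajectory.
The number of such committees describing a given trajectory is its weight.
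The resting trajectory shows that at least one exists.
So these are the winning committees, and there are $Z(S)$ of them.
\end{proof}

\section{Tight Bounds on Voter Interval}\label{sec:tight}

We first record the upper bound.
We then show that token systems can simulate a general dynamic program with almost no overhead, and derive the equivalence with \csat.

\subsection{Counting by Dynamic Programming}

\begin{proposition}\label{prop:dp}
Let $\ell$ be such that $w_{\ell+1}=w_{\ell+2}=\cdots$, or let $\ell=\infty$ if there is no such index.
Put $h=\min\{k,\Delta_V,\ell\}$.
Then \cthiele on VI can be solved in time $O^*\bigl(\binom{\Delta_C+h}{h}\bigr)$.
In particular, it can be solved in time $O^*(\Delta_V^{\Delta_C})$ and in time $O^*((\Delta_C+1)^h)$.
\end{proposition}

\begin{proof}
Let $\first(c)$ be the position of the first supporter of $c$, or $1$ if $c$ has none.
Sort the candidates $c_1,\dots,c_m$ by this value.
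The \emph{signature} of a set $W\subseteq\{c_1,\dots,c_i\}$ with $|W|\le k$ consists of $|W|$ and the numbers $\min\{h,|A_v\cap W|\}$ for the voters $v$ from position $\first(c_i)$ onwards.
These numbers are non-increasing along the axis, and at most $\Delta_C$ of them are positive.
So there are at most $(k+1)\binom{\Delta_C+h}{h}$ signatures for each $i$.

The signature and the decision whether to add $c_{i+1}$ determine the next signature.
They also determine the gain in score: a count can exceed $h$ only if $h=\ell$, and then that voter gains $w_{\ell+1}$ regardless.
Hence committees correspond to paths in a layered graph of signatures, and scores to path weights.
We count the heaviest paths by storing, at each node, the best weight and the number of paths attaining it.
Finally, $\binom{\Delta_C+h}{h}$ is at most both $(\Delta_C+1)\Delta_V^{\Delta_C}$ and $(\Delta_C+1)^h$.
\end{proof}

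The \emph{election probability} of a candidate is the fraction of winning committees that contain it.
The next observation transfers our upper and lower bounds on running time to this quantity.

\begin{proposition}\label{prop:prob}
On VI, counting winners and computing an election probability reduce to each other in polynomial time.
The reductions only delete candidates.
\end{proposition}

\begin{proof}
Let $\#(E)$ be the number of winners of $E$.
If some winner omits $c$, then the winners of $E-c$ are exactly the winners of $E$ that omit $c$.
The election probability of $c$ is then $1-\#(E-c)/\#(E)$, and otherwise it is $1$.
Theorem~\ref{thm:lp} lets us tell these cases apart.

Conversely, find a winner $W$ and delete the candidates outside $W$ one at a time.
Each ratio of consecutive counts is determined by an election probability, and the last count is $1$.
\end{proof}

\subsection{Simulating Registers Modulo a Prime}

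\begin{definition}[Register program]
A \emph{register program} has $\kappa$ registers with values in $\{0,\dots,B-1\}$, where $B\ge2$, and a list of $N\ge1$ instructions.
An instruction names a set $I$ of at most three registers and a set $Q$ of pairs $(a,b)$ of assignments to $I$.
To execute it, choose $(a,b)\in Q$ such that $a$ is the current content of $I$, and overwrite this content by $b$.
A \emph{computation} is an execution of all instructions in order that starts and ends with all registers zero.
\end{definition}

Such a program has $B^\kappa$ states.
The next lemma simulates it with $\Delta_V$ close to $B$ and $\Delta_C$ close to $\kappa$.

\begin{lemma}\label{lem:simulate}
Let $w$ be strictly decreasing.
The computations of a register program can be counted in time $(\kappa NB)^{O(1)}$ using an oracle for \cthiele on VI elections with
\[
 \Delta_C\le\kappa+12\qquad\text{and}\qquad \Delta_V\le B\cdot(2\kappa N\log B)^{O(1)}.
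\]
The constants hidden in the exponents are absolute.
\end{lemma}

\begin{proof}
We rewrite the program with two simpler operations, and then implement these in a token system modulo a prime.

\smallskip\noindent\textit{From registers to counters.}
A \emph{counter} holds a nonnegative integer.
An \emph{optional addition} of an integer vector $u$ either does nothing or adds $u$ to the counters; the latter is allowed only if no counter becomes negative.
A \emph{zero test} discards the run unless certain named counters are zero.

We use $\kappa+5$ counters: the registers, three scratch counters, and two control counters $z,z'$.
All of them must be zero at the start and at the end.
The first operation optionally increases $z$ by one, and the last optionally decreases it by one.
In between, each instruction $(I,Q)$ becomes the following sequence.
\begin{enumerate}
\item For each $(a,b)\in Q$, one optional addition that moves a unit from $z$ to $z'$, subtracts $a$ from $I$, and adds $b$ to the scratch counters.
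\item A zero test of $z$ and $I$.
\item For each assignment $b$ to $I$, one optional addition that moves a unit from $z'$ to $z$, subtracts $b$ from the scratch counters, and adds $b$ to $I$.
\item A zero test of $z'$ and the scratch counters.
\end{enumerate}
If the very first addition is skipped, no later addition is possible, and we get exactly one run.
Otherwise, exactly one addition is performed in item~1 and exactly one in item~3.
The tests force $a$ to be the old content of $I$ and the two assignments $b$ to agree.
So the number of runs is one more than the number of computations.
In every partial run all counters stay below $B$, and every added vector has entries of absolute value below $B$.

\smallskip\noindent\textit{From counters to tokens.}
Fix an odd prime $p$.
We use $L=\kappa+7$ boxes and $q=2pBL$ tokens.
Box~$1$ is the \emph{flag}, box~$2$ is the \emph{reservoir}, and boxes $3,\dots,L$ are \emph{counter boxes}.
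Between operations the flag is empty, a counter of value $t$ is represented by $pt$ tokens, and the other tokens are in the reservoir.
In particular, $x^0=(0,q,0,\dots,0)$.

In every step, walls $2,\dots,L-1$ are all open in the same direction, which is to the right unless stated otherwise.
Therefore \emph{a counter box changes by at most one per step}.
Wall~$1$ is closed unless stated otherwise.

Let $p^s$ be the least power of $p$ exceeding $q$, so $p^s\le pq$.
A step with \emph{limits} $\mu_2,\dots,\mu_L\in\{0,\dots,p-1\}$ gives the flag capacity $p-1$, and gives each box $i\ge2$ capacity $p^s-p+\mu_i$.
The latter is at least $q$, because $p$ divides $q$.
By Lucas's theorem and since $p$ is odd, the weight of such a step ending in $x$ is congruent to
\begin{equation}\label{eq:lucas}
 (-1)^{\beta}\prod_{i\ge2}(-1)^{\lfloor x_i/p\rfloor}\binom{\mu_i}{x_i\bmod p}\pmod p,
\end{equation}
where $\beta=x_1$.
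We discard a trajectory as soon as one of its steps has weight divisible by $p$, and say that the others \emph{survive}.

We will always have $\beta\in\{0,1\}$ and $\sum_i\mu_i\in\{0,p-1\}$.
In a surviving step, each residue $x_i\bmod p$ is at most $\mu_i$.
The sum of these residues is thus at most $p-1$.
It is also congruent to $-\beta$, so it equals $\beta(p-1)$.
This yields two rules.
\begin{itemize}
\item[(R1)] If the limits sum to $p-1$, the step survives exactly when $x_i\equiv\beta\mu_i\pmod p$ for all $i\ge2$.
\item[(R2)] If all limits are zero, the step survives exactly when $\beta=0$ and $p$ divides every $x_i$.
\end{itemize}
Under either condition, all binomial coefficients in \eqref{eq:lucas} equal $1$, and $\sum_{i\ge2}\lfloor x_i/p\rfloor=q/p-\beta$.
As $q/p$ is even, \emph{every surviving step has weight $1$ modulo $p$}.

We implement the optional addition of $u=(u_3,\dots,u_L)$ in three phases.
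Limits that are not mentioned are zero.
\begin{enumerate}
\item \emph{Choose.}
Take one step with wall~$1$ open to the left and $\mu_2=p-1$.
By (R1), the counter boxes remain divisible by $p$, so they do not change.
Exactly two outcomes survive: the flag receives $\beta=0$ or $\beta=1$ tokens from the reservoir.

\item \emph{Transfer.}
Consider in turn each $i$ with $u_i\ne0$, and let $\eta=\pm1$ be the sign of $u_i$.
For $t=1,\dots,p|u_i|$, take a step with
\[
 \mu_i=\eta t\bmod p,\qquad \mu_2=p-1-\mu_i .
\]
Walls $2,\dots,L-1$ are open to the right if $\eta=1$ and to the left otherwise.
By (R1), we have $x_i\equiv\beta\eta t$ after step $t$, while the other counter boxes remain divisible by $p$.
Since counter boxes change by at most one and $p\ge3$, box $i$ changes by exactly $\beta\eta$ and the others do not change.
The reservoir makes up the difference.
This move sends a flow of $\beta\eta$ through walls $2,\dots,i-1$, which is allowed.
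So exactly one continuation survives, unless $x_i$ would become negative, in which case none does.

\item \emph{Reset.}
Take one step with wall~$1$ open to the right and all limits zero.
By (R2), the flag is emptied into the reservoir and nothing else changes.
\end{enumerate}
The reservoir never runs out, as each counter box always holds fewer than $2pB$ tokens.
Together, the phases add $\beta pu$ to the counter boxes, as required.

A zero test is one step with all limits zero, except that the tested boxes get capacity $0$.
It changes nothing, and it survives, with weight $1$ modulo $p$, exactly when these boxes are empty.
We finish with one step whose capacities are $x^0$.
It survives, with weight $1$, exactly when all counters are zero.
The resulting system $S_p$ satisfies
\[
 Z(S_p)\equiv 1+(\text{number of computations})\pmod p .
\]

\smallskip\noindent\textit{Running time.}
There are at most $B^{3N}$ computations.
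By the Chinese remainder theorem, their number is determined by its residues modulo the first $\nu=3N\lceil\log B\rceil$ odd primes, each of which is $O(\nu^2)$.
The system $S_p$ has $O(NB^7p)$ steps and capacities below $pq$.
Theorem~\ref{thm:realize}(a) turns it into an election with $\Delta_C\le L+5=\kappa+12$ and $\Delta_V=O(Lpq)=O(\kappa^2p^2B)$.
\end{proof}

\begin{corollary}\label{cor:w1}
For every strictly decreasing Thiele sequence $w$, \cthiele on VI is \#P-complete, and it is \#W[1]-hard parameterized by $\Delta_C$.
\end{corollary}

\begin{proof}
The problem is in \#P because the optimal score can be computed by Theorem~\ref{thm:lp}.
For hardness, take an instance of \cclique and number its vertices $1,\dots,B-1$.
Use the program that writes an arbitrary vertex of $U_i$ into register $i$ for each $i$, checks adjacency for each pair of registers, and then clears the registers.
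Its computations correspond to the multicolored cliques, so Lemma~\ref{lem:simulate} gives both claims.
\end{proof}

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm:tight}
For every strictly decreasing Thiele sequence $w$, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\varepsilon>0$, \cthiele on VI can be solved in time $O^*(\Delta_V^{(1-\varepsilon)\Delta_C})$.
\item[(ii)] For some $\delta>0$, \csat can be solved in time $O^*(2^{(1-\delta)\pw})$, given a path decomposition of width $\pw$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\varepsilon,\delta<1$.

\smallskip\noindent\textit{(i) implies (ii).}
Let $\psi$ be a formula with a path decomposition of width $\pw$.
For a constant $\kappa$ chosen below, let $B=2^{\lceil(\pw+1)/\kappa\rceil}$.
Then $\kappa$ registers have enough bits to store a bag, and $B^\kappa\le2^{\pw+\kappa}$.

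Our register program scans the decomposition.
When a variable appears, the program assigns it a free bit and sets that bit arbitrarily.
It checks each clause once, in a bag containing its variables; this involves at most three registers.
When a variable disappears, the program clears its bit.
There are $N=O(|\psi|)$ instructions, and the computations correspond bijectively to the satisfying assignments.

Apply Lemma~\ref{lem:simulate}, answering the queries by the algorithm from (i).
The elections have $\Delta_C\le\kappa+12$, $\Delta_V\le B(\kappa|\psi|)^{O(1)}$, and size $(\kappa|\psi|B)^{O(1)}$.
Hence the total time is at most
\[
 B^{(1-\varepsilon)\kappa+\gamma}\cdot(\kappa|\psi|)^{O(\kappa)},
\]
where the constant $\gamma$ does not depend on $\kappa$.
For $\kappa=\lceil2\gamma/\varepsilon\rceil$, this is $O^*(B^{(1-\varepsilon/2)\kappa})=O^*(2^{(1-\varepsilon/2)\pw})$.

\smallskip\noindent\textit{(ii) implies (i).}
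A score may have too many bits to be stored in a bag, so we first describe the winners without scores.
Compute optimal dual multipliers $\lambda$ and $(\pi_v)_{v\in V}$ for the equations of the linear program in Theorem~\ref{thm:lp}.
By that theorem and duality, the optimal score is
\[
 \lambda k+\sum_{v}\sum_{j\le k}\max\{0,w_j-\pi_v\}+\sum_{c\in C}\max\{0,\pi(V_c)-\lambda\}.
\]
On the other hand, every committee $W$ of size $k$ satisfies
\[
 \score_w(W)=\lambda k+\sum_v\sum_{j\le|A_v\cap W|}(w_j-\pi_v)+\sum_{c\in W}(\pi(V_c)-\lambda).
\]
So $W$ wins exactly when it collects all positive terms and no negative ones.
That is, it contains every $c$ with $\pi(V_c)>\lambda$, contains no $c$ with $\pi(V_c)<\lambda$, and satisfies
\begin{equation}\label{eq:range}
 |\{j\le k:w_j>\pi_v\}|\le|A_v\cap W|\le|\{j\le k:w_j\ge\pi_v\}|\qquad\text{for all }v.
\end{equation}
Since a winner exists, \eqref{eq:range} holds automatically when $A_v=\emptyset$.

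We test these conditions by a Boolean circuit with one input per candidate, read in order of $\first(c)$.
The circuit keeps one binary counter for $|W|$, which it compares with $k$ at the end.
It opens a counter for a voter when it first reads a candidate she approves.
It checks \eqref{eq:range} and drops her counter once $\first(c)$ has passed her, or at the end.
At most $\Delta_C$ voter counters are open at a time, each with at most $\log(2\Delta_V)$ bits.
Counters are processed one at a time, and each update or comparison takes $O(\log m)$ gates of fan-in at most two.

Introduce a variable for each gate and clauses expressing its value.
Add unit clauses for the comparisons and for the forced and forbidden candidates.
The satisfying assignments of this formula correspond bijectively to the winners.
For each update or comparison, form a bag from its gates, the current input, and the current bits of all open counters.
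This is a path decomposition of width at most $\Delta_C\log(2\Delta_V)+O(\log m)$.

By (ii), we can count the winners in time $O^*((2\Delta_V)^{(1-\delta)\Delta_C})$.
If $\Delta_V\ge2^{2/\delta}$, this is $O^*(\Delta_V^{(1-\delta/2)\Delta_C})$.
Otherwise $\Delta_V$ is bounded by a constant, and Proposition~\ref{prop:dp} takes polynomial time.
\end{proof}

\section{A Dichotomy for All Thiele Rules}\label{sec:dichotomy}

The previous reduction uses few boxes and many tokens, and it needs the weights to drop at an index that grows with the input.
An arbitrary Thiele sequence may drop far too rarely for this.
We now use many boxes and few tokens, so that one drop, at an index depending only on the parameter, suffices.

\begin{lemma}\label{lem:sparse}
Given an instance of \cclique with $\kappa$ classes and $L\ge2$ vertices, and an odd prime $p$, one can construct in time polynomial in $L$ and $p$ a sparse token system $S$ with $\kappa$ tokens and capacities below $p$ such that $Z(S)$ is congruent modulo $p$ to the number of multicolored cliques.
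\end{lemma}

\begin{proof}
Use one box per vertex, with the boxes of each class consecutive.
In $x^0$, the first box of each class holds one token.
Unless stated otherwise, walls are closed and capacities are $1$.

A step acts linearly on formal sums of configurations over $\mathbb{F}_p$: it sends a configuration to the sum of its possible successors, each multiplied by the weight of the step.
We build several operators on the span of the $0/1$ configurations.
Each affects two adjacent boxes, whose contents we write as $\ket{00},\ket{10},\ket{01},\ket{11}$.
Products are applied from right to left.

\smallskip\noindent\textit{Moves and swaps.}
Opening the wall between the two boxes to the right or to the left gives, respectively,
\[
 \op{R}\colon\ket{10}\mapsto\ket{10}+\ket{01},\qquad
 \op{L}\colon\ket{01}\mapsto\ket{01}+\ket{10}.
\]
Each fixes the other three contents.
A step that opens no wall and gives the right box capacity $p-1$ is an operator $\op{D}$, which changes the sign when that box is occupied.
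We have $\op{R}^{-1}=\op{DRD}$ and $\op{L}^{-1}=\op{DLD}$, so the inverses are available too.

The operator $\op{X}=\op{R}\op{L}^{-1}\op{R}$ maps $\ket{10}\mapsto\ket{01}$ and $\ket{01}\mapsto-\ket{10}$, and fixes $\ket{00}$ and $\ket{11}$.
Thus it swaps the two boxes up to sign.
Its inverse is $\op{R}^{-1}\op{L}\op{R}^{-1}$.

\smallskip\noindent\textit{Excluding a pair.}
Let $\op{G}$ consist of two steps.
The first opens the wall to the right and gives the right box capacity $p-1\ge2$.
The second opens the wall to the left, with all capacities $1$.
If the two boxes hold at most one token, $\op{G}$ acts as $\op{LDR}$.
On $\ket{11}$, its steps give
\[
 \ket{11}\ \longmapsto\ -\ket{11}+\ket{02}\ \longmapsto\ -\ket{11}+\ket{11}=0 .
\]
Hence $\op{N}=\op{R}^{-1}\op{D}\op{L}^{-1}\op{G}$ sends $\ket{11}$ to zero and fixes the other three contents.

For any two boxes $i$ and $j$, let $\Pi$ be a product of at most $L$ swaps $\op{X}$ that brings their contents into adjacent boxes, and let $\op{N}$ act on these boxes.
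The operator $\Pi$ permutes the configurations up to sign.
Therefore $\Pi^{-1}\op{N}\Pi$ sends a configuration to zero if both $i$ and $j$ are occupied, and fixes it otherwise.

\smallskip\noindent\textit{The system.}
First, apply $\op{R}$ at the walls inside each class, from left to right.
Each token reaches each box of its class in exactly one way, so we obtain the sum of all configurations with one token per class.
Next, exclude every non-adjacent pair of vertices from different classes.
This leaves the sum of all multicolored cliques.
Then apply $\op{L}$ at the walls inside each class, from right to left.
Each clique returns to $x^0$ in exactly one way.
A last step with capacities $x^0$ discards all other configurations, so $Z(S)$ has the required residue.

To make the system sparse, follow each step by two steps with the same capacities and all walls closed.
This cubes the weight of every trajectory.
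All these weights are $0$, $1$ or $-1$ modulo $p$, so the residue does not change.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $w$ be a Thiele sequence.
If $w$ is eventually constant, then \cthiele on VI can be solved in polynomial time.
Otherwise it cannot, unless $\mathrm{FPT}=\#\mathrm{W}[1]$.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:dp}.
For the second, take an instance of \cclique with $\kappa$ classes and $L\ge2$ vertices.
Find the least $\ell\ge\kappa+1$ with $w_\ell>w_{\ell+1}$.
It exists and is computable from $\kappa$.

There are at most $L^\kappa$ multicolored cliques, so their number is determined by its residues modulo the first $\kappa\lceil\log L\rceil$ odd primes.
For each of these primes, Lemma~\ref{lem:sparse} and Theorem~\ref{thm:realize}(b) give a VI election of size $(L\ell)^{O(1)}$ whose number of winners has the desired residue.
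A polynomial-time algorithm for \cthiele on VI would therefore give an FPT algorithm for \cclique.
\end{proof}

For \ellcov we may take $\ell=\kappa+1$ in this proof.
So the appearance of $\ell$ in the exponent of Proposition~\ref{prop:dp} cannot be avoided either, unless $\mathrm{FPT}=\#\mathrm{W}[1]$.

\begin{corollary}
Counting the winning committees of \ellcov on VI, with $\ell$ given in the input, is \#W[1]-hard parameterized by $\ell$.
\end{corollary}

\section{Conclusion and Future Work}

On Voter Interval elections, finding a winning committee is easy, yet for PAV and other strictly decreasing rules, counting the winners is as hard as general dynamic programming over path decompositions.
For this task, the exponent in the bound $O^*(\Delta_V^{\Delta_C})$ of Lassota and Sornat can be reduced by a constant factor exactly when the corresponding exponent for \csat can.
Unless $\mathrm{FPT}=\#\mathrm{W}[1]$, only eventually constant sequences allow counting in polynomial time.

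Two questions remain.
First, Proposition~\ref{prop:dp} also counts in time $O^*(k^{\Delta_C})$.
Our committees are much larger than our ballots, so Theorem~\ref{thm:tight} does not determine the leading constant of this exponent.
Second, our padding candidates are forced into every winning committee by having longer intervals than the token candidates.
It would be interesting to know whether the lower bounds persist when no candidate dominates another.

\end{document}
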